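# Supply Function Equilibria When Offers Are Linear Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Splines are used to compute supply function equilibria (SFE), and in several electricity markets they are also the form that offers take. We study the game in which each firm submits a continuous, non-decreasing, piecewise linear offer with at most $N$ freely placed knots. Demand has a bounded additive shock with a positive Lipschitz density. We first show that the pure equilibria of this game do not approximate curved SFE as $N$ grows. For any number of asymmetric, capacity constrained firms, with convex analytic costs and concave analytic demand, no profile in which two supply functions are curved over a common interval of realized prices is a limit of pure equilibria.

We then consider strictly convex quadratic costs and linear demand. We assume that the lowest demand calls on every firm but cannot exhaust any firm, and that the range of demand exceeds the competitive output of any one firm. For all large $N$, the linear SFE is the unique pure equilibrium outcome if capacities are ample, and there is no pure equilibrium if the linear SFE would exceed a capacity.

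## 1 Introduction

In the model of Klemperer and Meyer [14], firms choose supply curves before demand is known. Since Green and Newbery [10], it has been a standard model of wholesale electricity markets. Two questions have accompanied its use: (1) when the demand shock is bounded there may be a continuum of equilibria, and one must be selected; (2) real offers consist of finitely many price–quantity points, and one must ask whether the continuous model describes such a market.

On the first question, Klemperer and Meyer [14] showed that unbounded shocks single out the linear equilibrium in a symmetric market with quadratic costs and linear demand. Holmberg [11] and Anderson and Hu [2] obtained uniqueness from binding capacities. Much applied work restricts attention to linear offers or linear equilibria, as in Green [9], Baldick et al. [5] and Vives [17]. Baldick and Hogan [6, 7] gave a dynamic reason for this choice, by showing that nonlinear equilibria can be unstable under best response iterations.

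Work on the second question has concentrated on step offers. Von der Fehr and Harbord [8] showed that steps can destroy pure equilibria. Kremer and Nyborg [15] showed that discrete bids can eliminate equilibria of the continuous model, and Kastl [13] studied a bound on the number of steps. In the positive direction, Holmberg et al. [12] proved convergence to the SFE for steps on a fixed price grid, and Anderson and Holmberg [1] did so in a model with private costs.

Yu and Campos-Náñez [18] compute SFE by spline approximation, and remark that the piecewise linear functions of [2] are splines with free knots. Several European exchanges accept offers of this form: a bounded list of points, joined by straight lines. Such offers have no steps, and they approximate smooth curves very well. This suggests asking what happens when the splines are chosen by the firms themselves. To our knowledge, the equilibria of that game have not been determined.

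In this paper we prove two results about its pure equilibria.

* For convex analytic costs and concave analytic demand, a limit of equilibria cannot have two curved supply functions on a common interval of realized prices (Theorem 1). This excludes every nonlinear member of the symmetric Klemperer–Meyer continuum.
* For strictly convex quadratic costs and linear demand, under two conditions on the range of demand, any sufficiently large knot limit selects the linear SFE exactly when capacities are ample. If the linear SFE would exceed a capacity, there is no pure equilibrium (Theorem 2).

Neither result assumes symmetry, strictly increasing offers, ex post optimality or any refinement of Nash equilibrium.

The intuition is that a firm cares about the *level* of its own offer but about the *slopes* of its rivals' offers. If a smooth curve is approximated on a mesh of size $h$, a knot is worth about $h^5$ to its owner, while the kink it creates is worth about $h^3$ to a rival who responds to it. Every firm would therefore move its knots. The proof must also cover irregular meshes and flat pieces. For these we use the fact that, at small scales, the game is nearly zero-sum.

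Section 2 defines the game and the value of a knot. Section 3 bounds the number of knots where several firms compete. Sections 4 and 5 prove the two theorems, and Section 6 gives examples.

## 2 The Game and the Value of a Knot

There are $m\ge2$ firms. Firm $i$ has capacity $K_i\in(0,\infty)$. Its cost $C_i$ is convex, non-decreasing and twice continuously differentiable on $[0,\infty)$, and real analytic on $(0,\infty)$.

Demand is $D(p)+\varepsilon$. The function $D:\mathbb R\to\mathbb R$ is onto, concave and twice continuously differentiable, has $D'<0$, and is real analytic on $(0,\infty)$. The shock has support $\Omega=[\varepsilon_0,\varepsilon_1]$ and a density $f$ that is positive and Lipschitz on $\Omega$.

An *offer* of firm $i$ is a continuous, non-decreasing, piecewise affine function $s_i:\mathbb R\to[0,K_i]$. Its *knots* are the finitely many prices where the slope changes. Truncating an offer above or below at a constant does not increase the number of knots. In the game $G_N$, firms simultaneously choose offers with at most $N$ knots, are paid the clearing price, and maximize expected profit. *Equilibrium* always means pure Nash equilibrium.

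Given a profile of offers, let $p(t)$ be the clearing price at shock $t$. Let $q_i(t)=s_i(p(t))$, and let $\mu_i=p-C_i'(q_i)$ be the markup. A dot denotes a derivative in $t$. Then
$$\sum_i\dot q_i-D'(p)\dot p=1,\qquad \dot q_i\ge0,\quad \dot p\ge0. \tag{2.1}$$
Clearing prices lie in a fixed compact interval, so $p$ and $q_i$ are Lipschitz uniformly over all profiles. Define $Y_i$ on $\Omega$ by
$$\dot Y_i=f\,[\mu_i(1-\dot q_i)-q_i\dot p],\qquad \min_\Omega Y_i=0. \tag{2.2}$$
Integrals of this kind appear in the optimality conditions of Anderson and Philpott [3] and Anderson and Xu [4]. The equation $\dot Y_i=0$ is the usual first order condition
$$s_i=(p-C_i'(s_i))\Big(\sum_{j\ne i}s_j'-D'\Big). \tag{2.3}$$

We identify an interval $J\subset\Omega$ with its interval of clearing prices. We write $|J|$ for its length in shocks and $\Delta_i(J)$ for the increase of $q_i$ over it. A knot "in $J$" is a knot in its interior. The constants implied by $O(\cdot)$ and $\lesssim$ never depend on $N$.

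**Proposition 1.** *Suppose firm $i$ switches to an offer $\tilde s$, and let $h(t)=\tilde s(p(t))-q_i(t)$. Its expected profit changes by*
$$\int_\Omega h\,dY_i+O\Big(\int_\Omega h^2\,dt+h(\varepsilon_0)^2+h(\varepsilon_1)^2\Big).$$

*Proof.* Let $R=\sum_{j\ne i}s_j-D$, and let $F$ be the distribution function of the shock. Expected profit is the integral of $(pq-C_i(q))\,dF(q+R(p))$ along the graph of the offer. By Green's theorem, as in [3], the change is
$$\int_{\mathbb R}\int_{s_i(p)}^{\tilde s(p)}f(q+R(p))\,\big[(p-C_i'(q))R'(p)-q\big]\,dq\,dp .$$
Freezing the integrand at $q=s_i(p)$ gives $\int h\,dY_i$.

The slope $R'$ is bounded away from zero on the relevant prices. Where both $q+R(p)$ and $s_i(p)+R(p)$ lie in $\Omega$, freezing therefore changes the integrand by $O(|q-s_i(p)|R'(p))$. Since $R'dp\le dt$, this contributes $O(\int h^2dt)$.

Suppose instead that the two values are separated by an endpoint $\varepsilon_k$. By monotonicity, $|q-q_i(\varepsilon_k)|$ and $|R(p)-R(p(\varepsilon_k))|$ are both at most $|h(\varepsilon_k)|$. Such points contribute $O(h(\varepsilon_k)^2)$. ∎

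Now fix an equilibrium of $G_N$, with $N$ large. A *saving* for firm $i$ on an interval $W\subset\Omega$ is an offer $\hat s$ with at most $N-4$ knots, such that $h=\hat s(p(\cdot))-q_i$ vanishes outside the interior of $W$. Its *cost* is
$$\Big(-\int h\,dY_i\Big)_++\int h^2dt .$$
Let $L_i$ be the infimum of all $\lambda$ such that firm $i$ has two savings of cost at most $\lambda$ on non-overlapping intervals. This number measures the value of knots to firm $i$.

If $s_i$ has at most $N-6$ knots in $\Omega$, then $L_i=0$, because the firm can make its offer constant outside the realized prices.

If $W$ contains at least eight knots, replace $s_i$ on $W$ by a flat piece, a steep ramp at a minimizer of $Y_i$ over $W$, and another flat piece. This is a saving. As the ramp steepens, $\int h\,dY_i$ tends to $\int_W(Y_i-\min_WY_i)\,dq_i\ge0$. Hence, for any two non-overlapping intervals with at least eight knots each,
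$$L_i\le\max_{k=1,2}|W_k|\,\Delta_i(W_k)^2\le\max_{k=1,2}|W_k|^3. \tag{2.4}$$
By the pigeonhole principle, $L_i=O(N^{-3})$ in every equilibrium.

**Proposition 2.** *In an equilibrium, for all compact intervals $J\subset I\subset\Omega$,*
$$\int_J\big(Y_i-\min_IY_i\big)\,dq_i\lesssim L_i+\sqrt{L_i|I|}\;\Delta_i(J). \tag{2.5}$$
*Moreover,*
$$\theta\,Y_i(\varepsilon_k)\lesssim L_i+\theta^2 \tag{2.6}$$
*for $k=0$ and $0\le\theta\le q_i(\varepsilon_0)$, and for $k=1$ and $0\le\theta\le K_i-q_i(\varepsilon_1)$.*

*Proof.* Take $\lambda>L_i$ and two savings of cost at most $\lambda$. After splitting $J$ in two, we may assume that $J$ does not overlap the interval of one of them, $\hat s$. By truncation, take $\hat s$ constant outside the realized prices. We may assume $\Delta=\Delta_i(J)>0$.

Let $\chi$ be the function of price that is $0$ to the left of $J$, has the increments of $s_i$ on $J$, and is $\Delta$ to the right. Let $\rho$ be a steep ramp from $0$ to $1$, placed within $I$ at a minimizer of $Y_i$ over $I$. For $0<\alpha\le1$, the function $\hat s+\alpha(\Delta\rho-\chi)$ is an offer with at most $N$ knots, so it is not profitable. Apply Proposition 1, integrate by parts, and let the ramp steepen:
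$$\alpha\int_J\big(Y_i-\min_IY_i\big)dq_i\lesssim\lambda+\alpha^2\Delta^2|I|.$$
Choosing $\alpha=\min\{1,\sqrt{\lambda/|I|}/\Delta\}$ and letting $\lambda\downarrow L_i$ gives (2.5).

For (2.6), take $I=\Omega$ and argue in the same way with the offers $\hat s-\theta(1-\rho)$ and $\hat s+\theta\rho$. ∎

Any sequence of equilibria with $N\to\infty$ has a subsequence along which $(p,q_1,\dots,q_m)$ converges uniformly. We call the limit a *limit path*. The derivatives converge weakly, so the $Y_i$ converge uniformly, and (2.1) and (2.2) hold almost everywhere in the limit. By Proposition 2, every limit path has the following properties.

* **(P1)** $q_i$ is constant on every interval where $Y_i>0$.
* **(P2)** $Y_i(\varepsilon_0)=0$ if $q_i(\varepsilon_0)>0$, and $Y_i(\varepsilon_1)=0$ if $q_i(\varepsilon_1)<K_i$.

## 3 Knots Where Several Firms Compete

In this section we fix a convergent sequence of equilibria with $N\to\infty$. We suppress its index, and all statements refer to sufficiently late members. We also fix a compact interval $I\subset\Omega$ of positive length and a set $A$ of $n\ge2$ firms, and assume the following.

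* **(H1)** No firm outside $A$ has a knot in $I$.
* **(H2)** On $I$, the limit price is strictly increasing. For $i\in A$, the limit has $Y_i=0$, $q_i>0$ and $\mu_i>0$, and its output is a continuously differentiable function of price with positive slope.

Let $L=\max_{i\in A}L_i$. Let $b$ be the total slope on $I$ of the offers of firms outside $A$; it converges along the sequence. Define the following analytic functions of $(p,q,b)$:
$$g_i=\frac{q_i}{p-C_i'(q_i)},\qquad w=\frac{\sum_{j\in A}g_j+D'(p)-b}{n-1},\qquad\sigma_i=w-g_i .$$
The vector $\sigma$ is the unique solution of
$$\sum_{j\in A\setminus\{i\}}\sigma_j+b-D'(p)=g_i,\qquad i\in A. \tag{3.1}$$
Thus (2.3) for the firms in $A$ reads $s'=\sigma(p,s,b)$. By (H2), the functions $\mu_i$, $\sigma_i$ and $w$ are bounded above and bounded away from zero on $I$, uniformly along the sequence.

For a compact interval $I'\subset I$, define on $I'$
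$$y_i=\frac{Y_i-\min_{I'}Y_i}{f\mu_i}\ge0,\qquad U=\frac1{n-1}\sum_{i\in A}y_i .$$
The function $U$ is uniformly Lipschitz, and $\sup U\to0$ by (H2). Put
$$z_i=\dot Y_i/(f\mu_i)=1-\dot q_i-g_i\dot p .$$
Then $\dot y_i=z_i+O(U)$, and (2.1) gives $\sum_Az_i=(n-1)(1-w\dot p)$. Therefore
$$w\dot p=1-\dot U+O(U),\qquad \dot q_i=\sigma_i\dot p+\dot U-\dot y_i+O(U). \tag{3.2}$$

We first show that the first order conditions hold, in integrated form, up to an error $O(\sqrt L)$.

**Proposition 3.** *(a) For every $J=[u,u']\subset I'$, with a constant independent of $J$ and $I'$,*
$$\int_JU\,dt\lesssim U(u)^2+U(u')^2+L+\sqrt{L|I'|}\,|J|. \tag{3.3}$$

*(b) Take $I'=I$. Then $U=O(\sqrt L)$ on each compact subinterval of the interior of $I$. If $U=O(\sqrt L)$ at both endpoints of $I$, the bound holds on all of $I$.*

*Proof.* (a) Choose a constant $\kappa>0$ with $\sum_A\sigma_iy_i\ge\kappa wU$. By (3.2),
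$$\sum_Ay_i\dot q_i\ \ge\ \frac12\frac{d}{dt}\Big[(n-1-\kappa)U^2-\sum_Ay_i^2\Big]+\kappa U-O(U^2).$$
Since $\sup U\to0$, the last two terms sum to at least $\kappa U/2$. Integrate over $J$ and apply (2.5).

(b) Let $\Lambda$ be a large constant; the implied constants below do not depend on it. Suppose $H=U(x)>\Lambda^2\sqrt L$ and $J=[x-\Lambda H,x+\Lambda H]\subset I$. We claim that $U>2H$ somewhere in $J$.

If not, (3.3) gives $\int_JU\lesssim H^2$. So there are points $u<x<u'$ of $J$ at which $U\lesssim H/\Lambda$. Applying (3.3) to $[u,u']$ gives $\int_u^{u'}U\lesssim H^2/\Lambda$. But $U$ is Lipschitz and falls from $H$ to below $H/2$ on each side of $x$, so this integral is at least a fixed multiple of $H^2$. For large $\Lambda$ this is a contradiction, which proves the claim.

Starting from $x$, the claim produces points at which $U$ keeps doubling. The total distance travelled is at most $2\Lambda\sup U\to0$. If $x$ lies in a fixed interior subinterval, the process never stops, which is impossible because $U$ is bounded. Hence $U(x)\le\Lambda^2\sqrt L$.

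If the endpoint values are $O(\sqrt L)$, extend $U$ by constants beyond $I$. Inequality (3.3) persists with a larger constant, and the same argument applies to every $x\in I$. ∎

The next proposition is the main step. A firm that values knots most cannot use many of them where it faces competition.

**Proposition 4.** *Suppose that, with $I'=I$, we have $U=O(\sqrt L)$ on a compact interval $I_0\subset I$. Let $i\in A$ satisfy $L_i=L$ along the sequence. Then the number of knots of $s_i$ in $I_0$ is bounded.*

*Proof.* If $L=0$, then $U=0$ on $I_0$. By (3.2), $s_i'=\sigma_i$ is continuous there, so there are no knots. It remains to exclude a subsequence on which $L>0$ and the number of knots tends to infinity. We construct two non-overlapping savings of cost $o(L)$, which contradicts the definition of $L_i$.

*Step 1: choosing the intervals.* Cut $I_0$, at points that are not knots, into consecutive blocks with exactly eight knots of $s_i$ each, and a remainder. By (2.4), at most one block is shorter than $L^{1/3}$. We can therefore choose two blocks whose lengths tend to zero, with at least two blocks between them, such that each has neighbors of length at least $L^{1/3}$ on both sides. We may assume that each chosen block converges to a point. The two are treated alike; let $B$ be either.

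Put $r=L^{2/5}$. Then
$$\sqrt L=o(r),\qquad r=o(L^{1/3}),\qquad r^2=o(\sqrt L).$$
Let $I'$ be $B$ enlarged by $3r$ on each side. It contains at most 24 knots of $s_i$. From now on $y$ and $U$ are defined using this $I'$. That can only decrease them, so still $U=O(\sqrt L)$. Since $|I'|\to0$, (3.3) gives
$$\frac1{|J|}\int_JU\,dt=o(\sqrt L)\qquad\text{uniformly over }J\subset I'\text{ with }|J|\ge r. \tag{3.4}$$

Divide $I'$ into intervals of length $r$ and a remainder. In every second interval, starting with the first, choose a point where $U=o(\sqrt L)$. These points span an interval $W\supset B$, and cut it into *pieces* of length between $r$ and $3r$. By the first equation of (3.2), the price length of each piece is also of order $r$. Our saving replaces $s_i$ by its chord over $W$, which removes at least eight knots and adds at most two.

*Step 2: chords over single pieces.* Fix a piece $J=[u,u']$. For $j\in A$, let $\ell_j$ be the chord of $s_j$ over $J$, and put
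$$v_j=q_j-\ell_j(p),\qquad V_j=\int_Jv_j\,dY_j .$$
We show that $V_j=o(L)$, uniformly over the pieces.

Integrating (3.2) gives, for $t\in J$,
$$q_j(t)-q_j(u)=\sigma_j(u)\,(p(t)-p(u))+O(U(t))+o(\sqrt L).$$
Since $U(u')=o(\sqrt L)$ and $\sigma_j$ varies by $O(r)$, it follows that throughout $J$
$$\ell_j'=\sigma_j+o(\sqrt L/r),\qquad v_j=O(U)+o(\sqrt L). \tag{3.5}$$

Every $j\in A$ has $V_j\ge-o(L)$. There are three cases.

* If $s_j$ has no knot in $J$, then $V_j=0$.
* If it has at least two, then switching to $\ell_j$ on $J$ is allowed in $G_N$. Proposition 1 gives $-V_j\le O(rL)$.
* If it has exactly one, then $v_j$ is a tent function of price. Its height is twice its average, which is $o(\sqrt L)$ by (3.4) and (3.5). Integration by parts gives $|V_j|=o(L)$.

Next, $f\mu_j$ varies by $O(r)$ on $J$ and $z_j$ is bounded. Hence
$$\frac{V_j}{(f\mu_j)(u)}=\int_Jv_jz_j\,dt+O(r^2\sqrt L).$$
By (2.1) and (3.1),
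$$z_j=\sum_{k\in A\setminus\{j\}}\big[\dot v_k+(\ell_k'-\sigma_k)\dot p\big].$$
Sum over $j$ and use (3.5). Since all $v_j$ vanish at both ends of $J$,
$$\sum_{j\in A}\frac{V_j}{(f\mu_j)(u)}=\sum_{j<k}\big[v_jv_k\big]_u^{u'}+o(L)=o(L).$$
This is the zero-sum property. Each term on the left is at least $-o(L)$, so each is $o(L)$.

*Step 3: the distance of $s_i$ from its chord over $W$.* Let $\phi$ solve $\phi'=\sigma(p,\phi,b)$ and agree with $(s_j)_{j\in A}$ at the left end of $W$. By (3.2) and Gronwall's inequality, $s_i-\phi_i=O(\sqrt L)$ on $W$.

On some subinterval $W'$, whose price length is at least $1/25$ of that of $W$, the offer $s_i$ equals an affine function $\ell$. We claim that
$$\sup_W|\phi_i-\ell|\lesssim\sup_{W'}|\phi_i-\ell|. \tag{3.6}$$
The argument is the usual one for analytic families; see [16]. Each derivative $\phi_i^{(k)}$ equals $\Phi_k(p,\phi,b)$ for a fixed analytic function $\Phi_k$. The ring of analytic germs at the limit point is Noetherian. So for some $d\ge2$, the germ $\Phi_{d+1}$ lies in the ideal generated by $\Phi_2,\dots,\Phi_d$. Thus
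$$|\phi_i^{(d+1)}|\lesssim\sum_{k=2}^d|\phi_i^{(k)}|\quad\text{on }W.$$

Suppose (3.6) fails. Rescale the prices of $W$ to $[0,1]$, and normalize $\phi_i-\ell$ to have $C^d$ norm one. Because $W$ shrinks, its derivative of order $d+1$ tends to zero. A subsequence then converges in $C^d$ to a nonzero polynomial that vanishes on an interval. This is impossible, and (3.6) follows.

Hence $s_i-\ell=O(\sqrt L)$ on $W$. Let $v$ be $s_i$ minus its chord over $W$. Then $v=O(\sqrt L)$. Since $v$ has at most 24 knots, its total variation is also $O(\sqrt L)$.

*Step 4: the cost of the saving.* First, $\int_Wv^2dt=O(L|W|)=o(L)$.

Let $\tilde v$ interpolate $v$, linearly in price, at the ends of the pieces. On each piece, $v-\tilde v$ is the function $v_i$ of Step 2, and it vanishes on all but at most 24 pieces. So $\int_W(v-\tilde v)\,dY_i=o(L)$.

By (3.4), the price average of $Y_i-\min_{I'}Y_i$ over each piece is $o(\sqrt L)$. Therefore
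$$\Big|\int_W\tilde v\,dY_i\Big|=\Big|\int_W\big(Y_i-\min_{I'}Y_i\big)\,d\tilde v\Big|\le o(\sqrt L)\int_W|dv|=o(L).$$
The saving has cost $o(L)$, as required. ∎

## 4 Curved SFE Are Not Limits of Equilibria

For a limit path, write $A(t)=\{i:Y_i(t)=0\}$.

**Proposition 5.** *Suppose the price of a limit path is strictly increasing on an interval. Then there is a subinterval on which $A(t)$ is a fixed set $A$, and at least $m-1$ outputs are affine functions of price. If $|A|\ge2$, the firms in $A$ satisfy (2.3) there.*

*Proof.* We shrink the interval and pass to subsequences finitely many times. Neither operation changes the limit path.

First shrink to a compact interval $I$ on which each limit $Y_i$ is either identically zero or positive. Firms outside $A$ have constant output by (P1), so we may assume $|A|\ge2$.

For $i\in A$ we have $\mu_i(1-\dot q_i)=q_i\dot p$ almost everywhere. If $q_i$ vanished on a subinterval, so would $\mu_i$, and the price would be constant there. We may thus arrange that $q_i>0$. The same identity then lets us arrange that $\mu_i>0$. Solving these identities together with (2.1) shows that the limit supply curves of $A$ satisfy $s'=\sigma(p,s,0)$. In particular they are analytic.

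None of these curves is constant. Suppose $s_k\equiv\bar q$, and put $e=C_k'(\bar q)$. Then $w=g_k=\bar q/(p-e)$. Since also $w=\sum_As_j'-D'$, we get
$$s_j'=\frac{\bar q}{p-e}-\frac{s_j}{p-C_j'(s_j)}\quad(j\in A),\qquad \sum_As_j-D=\bar q\log(p-e)+\text{const}.$$
Each scalar equation can be continued to all larger $p$, with positive output and markup. Indeed, on bounded price ranges $s_j'$ is bounded above, is positive when $s_j$ is small, and is negative when the markup is small. By analyticity, the second identity holds for all larger $p$. But $-D$ grows at least linearly, a contradiction. After shrinking $I$ again, all the slopes are positive and (H2) holds.

Now return to the sequence of equilibria, and let $j\notin A$. On $I$, $Y_j$ is bounded away from zero. Inequality (2.5), applied to $I\subset\Omega$, gives $\Delta_j(I)\lesssim L_j$. If $s_j$ had 16 knots in $I$, then $\Delta_j(I)>0$, and (2.4) would give $0<L_j\lesssim L_j^2$. This is impossible for large $N$. So these firms have boundedly many knots in $I$. Along a subsequence their knots converge, and we can choose a subinterval free of them. This gives (H1).

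By Propositions 3 and 4, along a subsequence some firm in $A$ has boundedly many knots in an interior subinterval. Pass to a subinterval free of its knots, and remove it from $A$. If at least two firms remain, (H1) and (H2) still hold, and we repeat. In the end $m-1$ firms have no knots in the interval, so their limits are affine. ∎

Call a function *curved* on an interval if it is continuous there and is affine on no subinterval.

**Theorem 1.** *Let $(s_1,\dots,s_m)$ be a pointwise limit of equilibria of $G_N$, along a sequence with $N\to\infty$. Let $P$ be an open price interval on which all $s_i$ are continuous and $\varepsilon_0<\sum_is_i-D<\varepsilon_1$. Then $P$ contains an interval on which at least $m-1$ of the $s_i$ are affine. In particular, at most one of them is curved on $P$.*

*The last conclusion also holds without the continuity assumption on the other supply functions.*

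*Proof.* Pass to a limit path. The function $E=\sum s_i-D$ is continuous and strictly increasing on $P$. On $E(P)$ the limit path is therefore $p=E^{-1}$ and $q_i=s_i\circ p$. Proposition 5 gives the first assertion.

For the last assertion, suppose $s_1$ and $s_2$ are curved on $P$. They are then strictly increasing, so by (P1) both $Y_1$ and $Y_2$ vanish at the shocks that clear in $P$, except possibly inside an interval of constant price. On such an interval $q_1$ is constant and $\dot Y_1=f\mu_1$. As $Y_1$ vanishes at both ends, $\mu_1=0$ there. Thus $Y_1=0$ throughout, and any jump of $E$ occurs where $\mu_1=0$. Since $q_1>0$ and the price is not constant, (2.2) shows that $\mu_1>0$ on some subinterval of $P$. All $s_i$ are continuous on that subinterval, and the first assertion gives a contradiction. ∎

A symmetric SFE solves an analytic differential equation wherever outputs and markups are positive and capacities are slack. By Theorem 1, it can be a limit of equilibria only if it is affine on each such interval of realized prices. With linear demand, (2.3) then forces marginal cost to be affine.

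## 5 Quadratic Costs and Linear Demand

In this section $C_i'(q)=a_i+c_iq$ and $D(p)=-\gamma p$, where $a_i\ge0$ and $c_i,\gamma>0$.

### 5.1 The Linear SFE

We recall some standard facts [5, 9]. For a set $M$ of firms, the lines $\beta_i(p-a_i)$, $i\in M$, with positive slopes solve (2.3), the other outputs being constant, exactly when
$$\frac1{\beta_i}=c_i+\frac1{w-\beta_i},\qquad w=\gamma+\sum_{j\in M}\beta_j. \tag{5.1}$$
Let $x_i(w)\in(0,\frac12)$ solve $1/x-1/(1-x)=c_iw$. It decreases to zero as $w$ grows. System (5.1) says that
$$\beta_i=wx_i(w),\qquad \gamma/w+\sum_Mx_i(w)=1 .$$
So it has a unique positive solution $(\beta^M,w^M)$, and $w^M$ increases strictly when $M$ is enlarged. We have $w^\emptyset=\gamma$. On these lines $g_i=q_i/\mu_i=w^M-\beta_i^M$. For $M=\{i\}$, the line is the monopoly line $q_i=\gamma\mu_i$.

We shall use the following observation.

**(O)** *Suppose that on a price interval the firms in $M$ satisfy (2.3), the other outputs are constant, and at least $m-1$ supply curves are affine. Then $s_i=\beta_i^M(p-a_i)$ for $i\in M$.*

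Indeed, by (2.3), a firm in $M$ whose rivals are affine supplies along a line through $(a_i,0)$ with positive slope. Apply this first to the exceptional firm, if it is in $M$, and then to all of $M$.

Let $\beta_i$ be the slopes when $M$ contains all firms. Let $(p^*(t),q^*(t))$ be the outcome of these lines, ignoring capacities. This is the *linear SFE outcome*.

Put $\bar a=\max_ia_i$. Let $p^c$ be the competitive price at peak demand without capacities, defined by $\gamma p^c+\sum_i(p^c-a_i)/c_i=\varepsilon_1$. We assume
$$\sum_i\frac{\bar a-a_i}{c_i}<\varepsilon_0-\gamma\bar a<\min_iK_i, \tag{A}$$
$$\varepsilon_1-\varepsilon_0>\max_i\frac{p^c-a_i}{c_i}. \tag{B}$$
Condition (A) says that the lowest demand calls on every firm even under perfect competition, but cannot exhaust any firm at prices above $\bar a$. Condition (B) says that demand varies by more than the competitive peak output of any one firm. For identical firms with $a_i=0$, both hold if $0<\varepsilon_0<K_i$ and $\varepsilon_0\le(1-1/m)\varepsilon_1$.

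### 5.2 Limit Paths

**Proposition 6.** *Under (A) and (B), every limit path equals $(p^*,q^*)$.*

*Proof.* Symbols now refer to the limit path, and $p_0=p(\varepsilon_0)$. By (P1) and (P2):

**(F)** *If $Y_i(t)>0$ and $q_i(t)<K_i$, then $Y_i$ returns to zero at some later shock in $\Omega$, and $q_i$ is constant until then.*

We also use two deviations in the games $G_N$. Neither increases the number of knots.

The first is $\max\{s_i,\bar q\}$. At a shock where it raises output by $x>0$, it lowers the price by at most $x/\gamma$, so it gains at least $x(p-C_i'(\bar q)-\bar q/\gamma)$. Taking $\bar q$ slightly above $q_i(\varepsilon_0)$ shows that every equilibrium, and hence the limit, satisfies
$$q_i(\varepsilon_0)\ge\min\{K_i,\gamma\mu_i(\varepsilon_0)\}. \tag{5.2}$$

The second is $\min\{s_i,\bar q\}$. At a shock where it lowers output by $x>0$ and raises the price by $\delta\ge0$, it gains
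$$\bar q\,\delta-x\,(p-C_i'(\bar q))+c_ix^2/2. \tag{5.3}$$

*Step 1: the price is not constant.* Suppose it is. Then $q_i\le(p-a_i)_+/c_i$ on $\Omega$. Otherwise (5.3), with $\bar q$ equal to this bound, would give a profitable deviation for large $N$. By (A), it follows that $p>\bar a$ and $q_i(\varepsilon_0)<K_i$. Hence all markups are nonnegative and $p\ge p^c$.

Now $\dot Y_i=f\mu_i(1-\dot q_i)\ge0$. By (F), $Y_i=0$ near $\varepsilon_0$. A firm with $\mu_i(\varepsilon_0)>0$ must then have $\dot q_i=1$ there, so all firms except at most one, $j$, have zero markup at $\varepsilon_0$. Consequently
$$\varepsilon_0\ge\gamma p^c+\sum_{k\ne j}\frac{p^c-a_k}{c_k}=\varepsilon_1-\frac{p^c-a_j}{c_j},$$
contrary to (B).

*Step 2: the start of the path.* Suppose $q_i(\varepsilon_0)>0$ and $\mu_i(\varepsilon_0)\le0$. Then $\mu_i\le p-p_0$ on $\Omega$. The inequality $Y_i(t)\ge0=Y_i(\varepsilon_0)$ gives
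$$p(t)-p_0\lesssim\int_{\varepsilon_0}^t(p-p_0).$$
By Gronwall's inequality the price is constant, contrary to Step 1.

So every firm that produces at $\varepsilon_0$ has a positive markup, and (A) gives $p_0>\bar a$. Together with (A), (5.2) and (P2), this shows that at $\varepsilon_0$
$$0<\gamma\mu_i\le q_i<K_i,\qquad Y_i=0\qquad\text{for all }i.$$

More generally,
$$q_i\ge\gamma\mu_i\quad\text{whenever }q_i<K_i. \tag{5.4}$$
On the set where this fails,
$$\dot Y_i=f\Big[\mu_i\sum_{k\ne i}\dot q_k+(\gamma\mu_i-q_i)\dot p\Big]\ge0,$$
and the failure persists while $q_i$ is constant. By (F), $Y_i=0$ on this set. Hence $\dot p=0$ almost everywhere on it, and $q_i-\gamma\mu_i$ is non-decreasing there. As this function starts nonnegative, the set is empty.

We record one consequence. Let $u$ be the left end of a component of the relatively open set $\{t:A(t)=\emptyset\}$, and let $j\in A(u)$. On that component all outputs are constant and $\dot Y_j=f(\mu_j-q_j/\gamma)$. This derivative is positive at points arbitrarily near $u$. By (5.4),
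$$q_j(u)=K_j\le\gamma\mu_j(u). \tag{5.5}$$

*Step 3: the path at almost every shock.* Call an interior shock $t$ *regular* if $p$, all $q_i$ and all $Y_i$ are differentiable there and satisfy (2.1) and (2.2), and if each of the finitely many functions
$$q_i-\beta_i^M(p-a_i),\qquad q_i-w^M\mu_i$$
that vanishes at $t$ has derivative zero at $t$. Almost every shock is regular.

Let $t$ be regular with $\dot p(t)>0$, and let $M=\{i:\dot q_i(t)>0\}\subset A(t)$. We claim that at $t$
$$q_i=\beta_i^M(p-a_i)\ \ (i\in M),\qquad\dot p=1/w^M,\qquad A(t)=M. \tag{5.6}$$

For $k\in A(t)$ we have $\dot Y_k(t)=0$, so $\mu_k>0$ and $g_k=(1-\dot q_k)/\dot p$. If $|M|\le1$, the first assertion of (5.6) follows at once.

Let $|M|\ge2$. Then $g_k(t)>\gamma$ for all $k\in A(t)$. For $t'$ slightly to the right of $t$, the set $A'=A(t')$ is contained in $A(t)$, and it is nonempty by (5.5). At almost every such $t'$, either $|A'|=1$ and $\dot p(t')=0$, or
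$$\frac1{\dot p(t')}=\frac{\sum_{A'}g_k(t')-\gamma}{|A'|-1}\ \ge\ \frac1{\dot p(t)}-o(1)\qquad(t'\downarrow t). \tag{5.7}$$
The inequality uses $\sum_{A'}\dot q_k(t)\le1-\gamma\dot p(t)$.

For $i\in M$ we have $g_i(t)\dot p(t)<1$. So in a right neighborhood of $t$, $\dot Y_i=f\mu_i(1-g_i\dot p)>0$ almost everywhere on $\{Y_i>0\}$. If $Y_i$ were positive at points arbitrarily close to the right of $t$, it would be positive on this whole neighborhood, contrary to $\dot q_i(t)>0$. Hence $M\subset A(t')$ on a smaller right neighborhood, and the price is strictly increasing there by the equality in (5.7).

By Proposition 5 and (O), there are a set $M'\supset M$ and intervals accumulating at $t$ on which $q_k=\beta_k^{M'}(p-a_k)$ for all $k\in M'$. These identities hold at $t$ by continuity. Regularity then gives $\dot q_k(t)>0$ for $k\in M'$, so $M'=M$. This proves the first assertion of (5.6).

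The second follows from regularity and (2.1). For the third, if $k\in A(t)\setminus M$, then $q_k-w^M\mu_k$ vanishes at $t$ with derivative $-1$, contrary to regularity.

*Step 4: the price is concave.* Let $\tau=\inf\{t:A(t)=\emptyset\}$, with $\tau=\varepsilon_1$ if this set is empty. Take a regular $t<\tau$ with $\dot p(t)>0$, and any $t'<t$. Write $\Delta$ for increments from $t'$ to $t$.

For $i\in M=A(t)$, the markup $\mu_i(t)$ is bounded away from zero by (5.6) and $p_0>\bar a$. The inequality $Y_i(t')\ge0=Y_i(t)$ therefore gives, uniformly in $t$ and $t'$,
$$\Delta t-\Delta q_i\le(w^M-\beta_i^M)\Delta p+O((\Delta t)^2).$$
If $|M|\ge2$, sum over $M$ and use $\sum_M\Delta q_i\le\Delta t-\gamma\Delta p$. If $M=\{i\}$, use $\Delta q_i\le\beta_i^M\Delta p$, which follows from (5.4). In both cases, for a fixed constant $\Lambda$,
$$\Delta p\ge\dot p(t)\,\Delta t-\Lambda(\Delta t)^2 .$$
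This also holds when $\dot p(t)=0$.

It follows that the secant slopes of $p(t)-\Lambda t^2$ from any fixed left endpoint are non-increasing. So this function is concave on $[\varepsilon_0,\tau]$. By (5.6), $\dot p$ takes only finitely many values outside a null set. Hence $\dot p$ itself is non-increasing. In particular there is $t_*\le\tau$ with $\dot p>0$ on $(\varepsilon_0,t_*)$ and $\dot p=0$ on $(t_*,\tau)$.

While $Y_i>0$ in $[\varepsilon_0,\tau]$, the function $\dot Y_i/f=\mu_i-q_i\dot p$ is non-decreasing. Since $Y_i$ starts at zero, once it is positive it stays positive up to $\tau$. Thus $A(t)$ can only shrink. On $(\varepsilon_0,t_*)$, however, $w^{A(t)}=1/\dot p$ can only grow. So $A(t)$ is a fixed set $M$ on that interval.

*Step 5: the end of the path.* Suppose $A(t)=\emptyset$ for some $t$. By (5.5) and continuity, some firm $j$ has $Y_j(\tau)=0$ and $q_j(\tau)=K_j\le\gamma\mu_j(\tau)$. Then $j\in A(t)$ for all $t\le\tau$.

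By Step 4, $q_j-\gamma\mu_j$ is non-decreasing on $[\varepsilon_0,\tau]$. It starts nonnegative, so it is identically zero. This forces $q_j(t_*)=K_j$, $t_*>\varepsilon_0$ and $M=\{j\}$. Any other firm $k$ has constant output up to $t_*$, and (5.4) gives $\gamma(p(t_*)-p_0)<q_k(\varepsilon_0)$. Hence
$$K_j\le q_j(\varepsilon_0)+\gamma(p(t_*)-p_0)<q_j(\varepsilon_0)+q_k(\varepsilon_0)<\varepsilon_0-\gamma\bar a,$$
contrary to (A).

So $A(t)$ is never empty and $\tau=\varepsilon_1$. By Step 1, $t_*>\varepsilon_0$. A firm outside $M$ would have $Y_i>0$ on $(\varepsilon_0,\varepsilon_1]$ while below capacity, contrary to (F). Thus $M$ contains all firms.

Finally, suppose $t_*<\varepsilon_1$, and take $j\in A(\varepsilon_1)$. All markups are positive at $t_*$. Just after $t_*$ we must therefore have $\dot q_j=1$, and every other $Y_k$ becomes positive. These functions stay positive, so by (F) all rivals of $j$ are at capacity from $t_*$ on.

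Let firm $j$ truncate its offer in $G_N$ at $\bar q=q_j(t_*)$. In (5.3) we then have $\delta\ge x/\gamma-o(1)$. Also $\bar q>\gamma\mu_j(t_*)$, because $w^M-\beta_j^M>\gamma$. The deviation is profitable for large $N$, a contradiction. Hence $t_*=\varepsilon_1$, and the path is $(p^*,q^*)$. ∎

### 5.3 Uniqueness and Nonexistence

**Theorem 2.** *Let costs be strictly convex and quadratic, let demand be linear, and assume (A) and (B). There is $N_0$ such that the following hold for all $N\ge N_0$.*

*(a) If $q_i^*(\varepsilon_1)<K_i$ for all $i$, then every equilibrium of $G_N$ has exactly the outcome $(p^*,q^*)$ at every shock. If $K_i\ge\beta_i(\varepsilon_1/\gamma-a_i)$ for all $i$, such an equilibrium exists.*

*(b) If $q_i^*(\varepsilon_1)>K_i$ for some $i$, then $G_N$ has no pure equilibrium.*

*Proof.* (b) Equilibria for infinitely many $N$ would give a limit path. It respects the capacities, which contradicts Proposition 6.

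(a) Suppose there is a sequence of equilibria, with $N\to\infty$, whose outcomes differ from $(p^*,q^*)$. By Proposition 6 the outcomes converge to $(p^*,q^*)$. Since $\beta_i<1/c_i$, condition (A) gives $p^*(\varepsilon_0)>\bar a$. Thus (H1) and (H2) hold with $I=\Omega$ and with all firms in $A$.

Outputs stay away from zero and from the capacities. So (2.6), with $\theta\downarrow\sqrt L$, gives $U=O(\sqrt L)$ at both ends of $\Omega$. By Proposition 3, this bound holds on all of $\Omega$.

Pass to a subsequence on which one firm $i$ has $L_i=L$. By Proposition 4, it has boundedly many knots in $\Omega$. For large $N$ this number is at most $N-6$, so $L=L_i=0$. Then $U=0$, and by (3.2) all offers solve (2.3) with continuous slopes on the realized prices. Being piecewise affine, they are affine there. By (O) the outcome is $(p^*,q^*)$, a contradiction.

For existence, let each firm offer $\min\{K_i,\beta_i(p-a_i)_+\}$, which has two knots. No clearing price exceeds $\varepsilon_1/\gamma$, and up to that price each rival supplies at least $\beta_j(p-a_j)$. For any output of a deviating firm, the price is therefore no higher than it would be against the untruncated lines. Against those lines, profit is concave in output and is maximized at $q_i^*(t)$ for every $t$. ∎

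Condition (B) was used only to exclude a constant limit price. Without it, the same proof shows the following for each $\delta>0$: the uniqueness and nonexistence statements hold, for large $N$, among equilibria whose price varies by at least $\delta$.

## 6 Examples

In all examples, $f$ is any positive Lipschitz density on $\Omega$.

**Example 1.** Two firms have cost $q^2/2$ and capacity $K$. Let $\gamma=1/2$ and $\Omega=[1,6]$. Then $\beta_i=1/2$ and $q_i^*(t)=t/3$, and (A) and (B) hold for $K>1$. If $K\ge6$, then for large $N$ equilibria exist, and in all of them both firms offer $p/2$ at every realized price. If $1<K<2$, then for large $N$ there is no pure equilibrium.

**Example 2.** The first example of [18] is a duopoly with constant marginal costs 10 and 15, and $D(p)=-3p$. Between the price 15 and the price where the first capacity binds, its SFE satisfies
$$s_1=(p-10)(s_2'+3),\qquad s_2=(p-15)(s_1'+3).$$
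If either function were affine on a subinterval, both would be, and we would have $s_1'=s_2'+3$ and $s_2'=s_1'+3$. So both are curved. If an interval of these prices is realized, Theorem 1 shows that this SFE is not a limit of equilibria of $G_N$, although splines approximate it accurately.

**Example 3.** The three-firm example of [18], taken there from [2], has
$$a=(5,8,12),\quad c=(1.6,\,2.4,\,4.6),\quad K=(11,8,55),\quad\gamma=0.5.$$
Take $\Omega=[13,50]$. Condition (A) reads $6.04\ldots<7<8$. The right side of (B) is about $17.9$, and the left side is $37$. The slopes are $\beta\approx(0.382,\,0.300,\,0.184)$, so $q_1^*(50)\approx13.9>11$. For large $N$ this market has no pure equilibrium.

## 7 Conclusions

Splines behave very differently as a numerical tool and as a strategy space. When firms place their own knots, responding to a rival's kinks is worth more than following a smooth curve. For convex analytic costs and concave analytic demand, we proved that this prevents two curved supply functions from arising together as a limit of pure equilibria.

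For strictly convex quadratic costs and linear demand, under (A) and (B), the effect is exact at finite $N$. With ample capacities, a large knot limit leaves the linear SFE as the only pure equilibrium outcome, even though demand is bounded. When the linear SFE would exceed a capacity, the knot limit leaves no pure equilibrium.

These results concern exact pure equilibria with continuously variable knots. They do not cover mixed or approximate equilibria, or markets with a fixed price tick. The proof gives no explicit value of $N_0$, and Theorem 2 does not treat markets in which some firm enters within the range of demand.
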